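# Speed, dynamic range and resting dissipation of Markov systems that track a noisy signal

Claude

*Autonomous unpublished manuscript*

## Abstract

One variable with well-tuned positive feedback can follow the sign of a weak signal $h$ in Gaussian noise of size $\sigma$ within a time of order $L(h)=(|h|/\sigma)^{-2}$. The tuning, however, depends on $|h|$. We determine how much slower a system must be if it is to serve all signal strengths in a range of ratio $R$. We allow any time-homogeneous Markov system that is driven by the observation and has a stationary state, with any number of variables, and we fix the permitted time-averaged error. The answer depends on the entropy $\mathcal P$ that the system may produce, when no signal is present, in the time $L$ of the strongest signal. Up to constants, the least possible slowdown is

$$\log\log R+\frac{\log R_*}{\log\log R_*},\qquad R_*=\max\{16,\ \min(R,\mathcal P^{-1/2})\}.$$

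Thus the best systems that obey detailed balance at rest lose a factor $\log R/\log\log R$, whereas the best driven systems lose only $\log\log R$. The lower bound comes from a sum rule for the full nonlinear response. It is matched by explicit diffusions for every $R$ and $\mathcal P$.

## 1. Introduction

Cells, neuronal populations and insect colonies choose between options by accumulating noisy evidence in internal variables (Berg and Purcell, 1977; Marshall et al., 2009). They seldom know in advance how strong the evidence will be. A strong signal calls for a short memory and a quick response, while a weak one can only be found by long averaging.

Johansson et al. (2012) studied this problem for one tracking variable,

$$y_{t+1}=(1-\lambda)y_t+\lambda\big(\tanh(\beta y_t)+x_t\big),\tag{1}$$

where $x_t$ is the signal $h_t$ plus Gaussian noise. For $\beta=1$ and $\lambda$ proportional to $|h|^{4/3}$, they showed that the variable is *Fisher efficient*: it finds the sign of $h$ in a time of order $L(h)$, as quickly as statistics allows. They noted that a fixed $\lambda$ does not suit all signal strengths, and suggested that coupled variables with different time scales might remove this defect. Their suggestion raises a general question. How close to Fisher efficiency can any system come over a wide range of strengths, and what does it need in order to do so?

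Part of the answer is statistical. An iterated logarithm is the familiar price of testing for a signal of unknown scale (Farrell, 1964; Spokoiny, 1996), and the usual way to adapt is to run one estimator for each scale (Lepskii, 1991). These results place no physical constraint on the decision maker.

Physical constraints have been studied separately. Dissipation is known to improve adaptation circuits (Lan et al., 2012), the readout of receptors (Govern and ten Wolde, 2014; Malaguti and ten Wolde, 2021) and the concentration range of a model receptor (Hartich et al., 2015). There are general relations between power and precision for static signals (Harvey et al., 2020) and for signals slower than the sensor (Lahiri et al., 2016). In linear response, dissipation measures the violation of the fluctuation–response relation (Harada and Sasa, 2005), and non-reciprocal coupling can improve a sensor (Dechant and Lutz, 2024; Odajima and Dechant, 2026). For quantum sensors, Polloreno et al. (2022) bound the Fisher information integrated over frequencies. To our knowledge, no earlier result relates dissipation to the range of signal strengths that an arbitrary nonlinear system can track quickly. Linear response alone cannot settle this, because a reliable decision requires a change of order one in the distribution of the state.

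Here we find the relation between speed, range and dissipation up to constant factors. Section 2 states the result and treats unrestricted systems, for which a bank of variables modelled on Eq. (1) is optimal. That part adapts classical ideas. Section 3 contains the two main contributions: a limit on every weakly dissipative system, and a system in detailed balance at rest that attains it.

## 2. Tracking signals of unknown strength

We work in continuous time, in units where $\sigma=1$ and the strongest signal has $|h|=1$. Thus $L(h)=h^{-2}$. The agent observes a Brownian motion $X$ with drift $h_t$. Table 1 lists the main symbols.

**Table 1.** Main symbols.

| Symbol | Description |
|---|---|
| $h$, $X_t$ | Hidden signal and cumulative observation |
| $Y_t$, $A(Y_t)$ | State of the system and its decision |
| $\pi$ | Stationary distribution when $h=0$ |
| $\epsilon$ | Permitted fraction of time in error |
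| $R$ | Ratio of the strongest to the weakest signal |
| $B$ | Overhead, the tracking time in units of $L(h)$ |
| $\mathcal P$ | Dissipation, the entropy production rate when $h=0$ |

A *tracking system* is a measurable process $Y$ on a standard Borel space, together with a measurable decision $A(Y_t)\in\{-1,1\}$. For each initial state $y$, let $\mathbb P_y$ be the law of $(X,Y)$ when there is no signal. We require that:

1. $X$ is a standard Brownian motion under every $\mathbb P_y$;
2. given the history up to time $s$, the process $(X_{s+t}-X_s,Y_{s+t})_{t\ge0}$ has law $\mathbb P_{Y_s}$;
3. $Y$ has a stationary distribution $\pi$, which we fix.

The signal reaches the system only through $X$. This means that the law $\mathbb P_y^h$ under a constant signal $h$ has density $\exp(hX_t-h^2t/2)$ with respect to $\mathbb P_y$ on the history up to time $t$. By Pinsker's inequality, on this history

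$$\|\mathbb P^h_y-\mathbb P_y\|_{TV}\le |h|\sqrt t/2.\tag{2}$$

There is no restriction on the number of variables, their interactions, or their internal noise.

As in Johansson et al. (2012), performance is averaged over time. Write

$$\langle\psi\rangle=\frac1T\int_0^T\mathbb E^h_y\,\psi(Y_t)\,dt,$$

and use the same notation for events. Fix $\epsilon\in(0,1/2)$. A system has *overhead $B\ge1$ on the range $R$* if

$$\langle A\ne\operatorname{sign}h\rangle\le\epsilon\qquad\text{for all } y,\quad 1/R\le|h|\le1,\quad T\ge B\,L(h).\tag{3}$$

Since $y$ is arbitrary, this guarantee applies to every sufficiently long constant piece of a changing signal, whatever came before it. Our lower bounds use only the weaker condition in which the initial state is drawn from $\pi$.

The *dissipation* of a system is its entropy production rate at rest (Seifert, 2012),

$$\sup_{t>0}\ \frac1t\,\mathrm{KL}\Big(\operatorname{law}(Y_s)_{s\le t}\ \Big\|\ \operatorname{law}(Y_{t-s})_{s\le t}\Big)\quad\text{under }\mathbb P_\pi .\tag{4}$$

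It is zero exactly when the resting system satisfies detailed balance. Let $B^*(R,\mathcal P)$ be the infimum of the overheads on the range $R$ among systems with dissipation at most $\mathcal P$.

**Theorem 1.** *For each $\epsilon\in(0,1/2)$ there are constants $c,C>0$ with the following property. For $R\ge16$ and $0\le\mathcal P\le\infty$, put $R_*=\max\{16,\min(R,\mathcal P^{-1/2})\}$. Then*

$$c\left(\log\log R+\frac{\log R_*}{\log\log R_*}\right)\le B^*(R,\mathcal P)\le C\left(\log\log R+\frac{\log R_*}{\log\log R_*}\right).$$

The theorem follows from the five lemmas below. All proofs are in the Appendix. The first lemma shows that no system is Fisher efficient at every scale.

**Lemma 1.** *Every tracking system with overhead $B$ on the range $R$ satisfies $e^B\ge\frac23(1-2\epsilon)^2\log_2R$.*

Our constructions are diffusions of the form

$$dY=m(Y)\,dt+G(Y)\big(dW+h\,\alpha(Y)\,dt\big),\qquad|\alpha|\le1,\tag{5}$$

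where $W$ is a vector of independent Brownian motions, $\alpha$ is measurable, and some coordinates may be reflected. The condition $|\alpha|\le1$ says that all the inputs together carry no more information than the observation.

To obtain a tracking system from Eq. (5), solve it with $h=0$ and put $dX=\alpha\cdot dW+(1-|\alpha|^2)^{1/2}dW'$, where $W'$ is a further independent Brownian motion. Girsanov's theorem then gives Eq. (5), in the weak sense, under $\mathbb P_y^h$. The bracket in Eq. (5) equals $\alpha\,dX+(I-\alpha\alpha^{\mathsf T})^{1/2}d\widetilde W$, where $\widetilde W$ is internal noise independent of $X$.

At $\beta=1$ and small $y$, the restoring force in Eq. (1) is cubic. We use one cubic variable for each scale, and feed them all from a common input. Given $h_*\le1$, put

$$K=\lceil\log_2R\rceil,\qquad N=64\log\frac{32(K+1)}{\epsilon},\qquad h_k=2^{-k}h_*,\qquad\mu_k=\frac{h_k^2}{256N}.$$

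For $k=0,\dots,K$ let

$$dz_k=-\mu_kz_k^3\,dt+\sqrt{\mu_k/N}\,\big(dW^1+\tfrac h2\,dt+dW^z_k\big).\tag{6}$$

The decision is the sign of the first $z_k$ with $|z_k|\ge1$, or $+1$ if there is none. This bank has $|\alpha|^2=1/4$.

**Lemma 2.** *The bank (6) has dissipation at most $h_*^2$. From every initial state it satisfies $\langle A\neq\operatorname{sign}h\rangle\le\epsilon/2$ whenever $1/R\le|h|\le h_*$ and $T\ge2^{15}\epsilon^{-1}N\,L(h)$.*

With $h_*=1$, Lemmas 1 and 2 give the optimal overhead $\log\log R$ for unrestricted systems. Each $z_k$ on its own satisfies detailed balance. The bank does not, because its variables feel a common noise without pushing back on one another.

## 3. Dissipation vs dynamic range

We now show that this irreversibility is necessary. Informally, a reversible system that stores a fluctuation of its input must later give that fluctuation back. Each time scale on which it stores information then takes up a share of the input variance, and the shares add up to at most one.

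We make this precise for an arbitrary discrete-time rule. Let $Y\sim\pi$, and let $x$ be an independent standard Gaussian input. Let $Y'$ be the next state, generated from $Y$, $x$ and internal noise, and assume $Y'\sim\pi$. If the input has mean $\eta$ instead, the transition operator is

$$Q_\eta v(y)=\mathbb E[Z\,v(Y')\mid Y=y],\qquad Z=e^{\eta x-\eta^2/2}.$$

Put $p=\mathrm{KL}\big(\operatorname{law}(Y,Y')\,\|\,\operatorname{law}(Y',Y)\big)$ and $\nabla v=v(Y')-v(Y)$. The central quantity is

$$\Lambda(a)=1-\inf_{\|v\|_\infty\le a}\mathbb E\,(x-\nabla v)^2 .\tag{7}$$

This is the share of the input variance that can be explained by the increments of a function of the state with amplitude at most $a$. It is nondecreasing in $a$ and lies in $[0,1]$.

**Lemma 3.** *Let $B\ge1$, $0<\gamma\le1/100$, $0<|\eta|\le\gamma/\sqrt B$ and $p\le\eta^2$. Suppose that*

$$\Lambda\!\left(\frac{2\gamma}{|\eta|}\right)-\Lambda\!\left(\frac{\gamma}{|\eta|\sqrt B}\right)\le\frac{\gamma^2}{B}.\tag{8}$$

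*Then $\|\pi Q_\eta^n-\pi\|_{TV}\le42\gamma$ for every $n\le B/\eta^2$.*

Lemma 3 needs no smoothness, mixing or linearity, and $B$ may be arbitrarily large. In order to react to a signal whose square exceeds the dissipation, a system must spend a share of order $1/B$ of $\Lambda$ on amplitudes in a window of ratio $2\sqrt B$. There is room for only $O(B)$ disjoint windows of this kind.

**Lemma 4.** *Let $\gamma=(1-2\epsilon)/100$. Every tracking system with dissipation at most $\mathcal P$ and overhead $B$ on the range $R$ satisfies*

$$\min(R,\mathcal P^{-1/2})\le(2\sqrt B)^{B/\gamma^2}.$$

At zero dissipation one might expect the stronger bound $R\le e^{O(B)}$, since dividing the observation among $\log R$ separately tuned variables slows each of them by a factor $\log R$. In fact Lemma 4 is sharp. We construct $b$ modules, each of which takes a share of order $1/b$ of the observation at rest and yet covers a range that grows as a power of $b$.

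For an integer $b$ and $g=1,\dots,b$, put

$$\lambda_g=b^{-g/4},\quad w=\frac{c_0}{b},\quad\kappa_g^2=w\lambda_g,\quad\nu_g^2=b^{-3/2}\lambda_g,\quad\delta=b^{-2/5},\quad M=\frac{300}{\epsilon},$$

where $c_0=c_0(\epsilon)\in(0,1)$ is given in the Appendix. Module $g$ has eight angles $\theta_{g,i},\varphi_{g,i}\in\mathbb R/2\pi\mathbb Z$, $i=1,\dots,4$, and one variable $u_g\in[-1,1]$.

Define $q_g\in\mathbb R^4$ by $q_{g,i}=\cos\theta_{g,i}\cos\varphi_{g,i}$. Call the module *open* if $|q_g|<\delta$, and let $g^*$ be the first open module, if there is one. Each module requests an input coupling $r_g$, and the requests are granted in order while the budget lasts:

$$r_g=\frac{M\sqrt w\;q_g}{\max(|q_g|,\delta)^2},\qquad S_g=\sum_{j\le g}|r_j|^2,\qquad\alpha_g=r_g\,\mathbf 1\{S_g\le\tfrac14\}.\tag{9}$$

The dynamics are

$$\begin{aligned}
d\theta_{g,i}&=\kappa_g\sin\varphi_{g,i}\,\big(dW^0+\tfrac h2\,dt\big)+\kappa_g\,dW^\theta_{g,i},\\
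d\varphi_{g,i}&=\sqrt{2\lambda_g}\,\big(dW^\varphi_{g,i}+h\,\alpha_{g,i}\,dt\big),\\
du_g&=\nu_g\big(dW^u_g+\tfrac h2\,\mathbf 1\{g^*=g\}\,dt\big),\quad\text{reflected at }\pm1 .
\end{aligned}\tag{10}$$

When some module is open, the decision is $\operatorname{sign}u_{g^*}$, with $\operatorname{sign}0=1$. Each line of Eq. (10) contributes at most $1/4$ to $|\alpha|^2$.

The idea is as follows. All the $\theta$ variables can share the input $W^0$ without breaking detailed balance, because that input moves them along a volume-preserving flow. The signal both propels $\theta$ and steers it through $\varphi$. As in shear dispersion (Taylor, 1953), the resulting rate is proportional to $h^2$, so a module speeds up in step with $1/L(h)$ without being retuned. An open module gives a rough estimate of $|h|$, and this selects a suitable variable $u_g$ for reading the sign.

**Lemma 5.** *The system (10) has zero dissipation. There is $b_0(\epsilon)$ such that, for $b\ge b_0$, every initial state and every $T\ge L(h)/w$:*

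*(a) if $0<|h|\le1$, then $\langle\text{some module is open and }\operatorname{sign}u_{g^*}\ne\operatorname{sign}h\rangle\le\epsilon/2$;*

*(b) if $b^{-b/8}\le|h|\le1$, then $\langle\text{no module is open}\rangle\le\epsilon/2$.*

The optimal system uses these modules for strong signals and the bank (6) for weak ones.

## 4. Discussion

Coupling tracking variables across time scales, as Johansson et al. (2012) suggested, does give nearly scale-free tracking. Theorem 1 shows that adding variables is not sufficient for the best speed. No gradient system with a stationary distribution, however large and however well tuned, has overhead of smaller order than $\log R/\log\log R$.

The results can also be read at a fixed large overhead $B$. The largest range is $B^{\Theta(B)}$ under detailed balance and $\exp\exp\Theta(B)$ without it. Between these regimes, when $C\log\log R\le B\le c\log R/\log\log R$ for suitable constants, Lemmas 2, 4 and 5 show that the least dissipation is $B^{-\Theta(B)}$. A modest loss of speed therefore buys a very large saving in resting power. The expense lies in the strong, fast signals. By Lemma 2, any number of slower scales can be added within the same budget, at a cost of only $\log\log R$ in overhead.

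The model has limits. Eq. (4) counts dissipation only at rest and treats all variables as even under time reversal. In the system (10), a nonzero signal acts as a non-conservative force and does work. The decision is a function of the current state, and reading it is not charged. The constants are large, and the modules establish what is possible rather than model a known organism.

The lower bound applies in particular to systems that satisfy detailed balance at every constant $h$. We do not know whether that smaller class can also attain it. Choice among more than two options is also left open.

## Appendix

**Proof of Lemma 1.** Let $f=\mathbf 1\{A=1\}$, let $n=\lfloor\log_2R\rfloor+1$, and in this proof let $h_k=2^{-k}$ for $0\le k<n$. By Eq. (3), there are times $t_k\le B/h_k^2$ with

$$\mathbb E_\pi^{h_k}f(Y_{t_k})-\mathbb E_\pi^{-h_k}f(Y_{t_k})\ge1-2\epsilon .$$

Work under $\mathbb P_\pi$. Put $U=\max_kt_k$ and

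$$V_k=2e^{-h_k^2t_k/2}\sinh\big(h_k(X_U-X_{U-t_k})\big).$$

Then $\mathbb EV_k=0$. Stationarity and the Markov property give $\mathbb E[f(Y_U)V_k]\ge1-2\epsilon$. A Gaussian calculation and the convexity of $\sinh$ on $[0,\infty)$ give

$$\mathbb E[V_jV_k]=4\sinh\big(h_jh_k\min(t_j,t_k)\big)\le4\cdot2^{-|j-k|}\sinh B .$$

Hence $\mathbb E(\sum_kV_k)^2\le6ne^B$. Since $|f-\frac12|=\frac12$, the Cauchy–Schwarz inequality gives $n(1-2\epsilon)\le\frac12(6ne^B)^{1/2}$, which proves the claim. ∎

**Proof of Lemma 2.** *Errors.* Take $h>0$; the other case is symmetric. The variable $z_k$ has generator

$$\mu_k\big[(8h/h_k-z^3)\,\partial_z+N^{-1}\partial_z^2\big].$$

Let $\zeta\in\{0,2\}$ satisfy $\zeta^3\le8h/h_k$, and put $v=\zeta-z_k$. For $v\ge0$, the drift of $v$ is at most

$$-\mu_k\big(\zeta^3-(\zeta-v)^3\big)\le-\mu_kv^3/4 .$$

Let $H$ vanish on $(-\infty,0]$ and have derivative

$$H'(v)=\begin{cases}2v\,e^{-N/64},&0\le v\le\frac12,\\ e^{N(v-1)/32},&\frac12\le v\le1,\\ v^{-3},&v\ge1 .\end{cases}$$

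Then $0\le H\le3/2$, and $H'$ is bounded and Lipschitz. Checking the three intervals shows that the drift of $H(v)$ is almost everywhere at most $-\frac14\mu_k\mathbf 1\{v\ge1\}+2\mu_ke^{-N/64}$. Itô's formula therefore gives, from any initial state,

$$\langle z_k\le\zeta-1\rangle\le\frac6{\mu_kT}+8e^{-N/64}.\tag{11}$$

Let $k$ be the first index with $h_k\le h$, so that $h\le2h_k$. A wrong decision requires either $z_k\le1$, or $z_j\le-1$ for some $j<k$. Apply Eq. (11) with $\zeta=2$ to $z_k$ and with $\zeta=0$ to each $z_j$. Since $\sum_{j\le k}6/\mu_j\le8/\mu_k\le2^{13}N/h^2$, the error is at most

$$\frac{2^{13}N}{h^2T}+8(K+1)e^{-N/64}\le\frac\epsilon2 .$$

*Dissipation.* At $h=0$ the drift is $m_k(z)=-\mu_kz_k^3$, and the constant noise covariance satisfies $\Sigma\succeq\operatorname{diag}(\mu_k/N)$. The diffusion is elliptic and confining, so it is non-explosive and has a positive stationary density $\rho$. Each marginal of $\rho$ is proportional to $e^{-Nz^4/4}$. Integration by parts gives $\mathbb Ez_k^4=1/N$ and $\mathbb Ez_k^6=3\,\mathbb Ez_k^2/N\le3/N$.

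Brownian motion with covariance $\Sigma$, started from Lebesgue measure, is invariant under time reversal. Using it as the reference in Girsanov's formula, the log-likelihood ratio between the stationary path law and its reversal is

$$\log\rho(z(0))-\log\rho(z(t))+2\int_0^tm^{\mathsf T}\Sigma^{-1}dz+\int_0^t\operatorname{div}m\,ds .$$

The two integrals have finite mean absolute value. The negative part of a log-likelihood ratio is integrable, and hence so is that of the boundary term. Clipping $\log\rho$ to $[-j,j]$, using stationarity and letting $j\to\infty$ shows that the boundary term has mean zero. Since $\operatorname{div}m\le0$, the dissipation is at most

$$2\,\mathbb E[m^{\mathsf T}\Sigma^{-1}m]\le2N\sum_k\mu_k\,\mathbb Ez_k^6\le6\sum_k\mu_k\le h_*^2 .\qquad∎$$

**Proof of Lemma 3.** The argument uses a corrector of the kind introduced for reversible processes by Kipnis and Varadhan (1986). We choose it under a constraint on its supremum, which lets us control irreversibility and nonlinear response together.

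Write

$$D(u,v)=\mathbb E[\nabla u\,\nabla v],\qquad D(v)=D(v,v),\qquad\ell(v)=\mathbb E[x\,\nabla v],$$

so that $\Lambda(a)=\sup_{\|v\|_\infty\le a}\{2\ell(v)-D(v)\}$. Put $\mathcal G=Q_\eta-I$. Then $\mathcal Gv(y)=\mathbb E[Z\,\nabla v\mid Y=y]$. The norm $\|\cdot\|_1$ is that of $L^1(\pi)$. Set

$$a=\frac{\gamma}{|\eta|\sqrt B},\qquad s=\frac\gamma{|\eta|},\qquad\text{so that }1\le a\le s .$$

Since $|\eta|\le1/100$, we have

$$\mathbb E(Z-1)^2\le2\eta^2,\qquad\mathbb E(Z-1-\eta x)^2\le\eta^4,\qquad\Pr(Z<\tfrac12)\le48\eta^4 .\tag{12}$$

Indeed, the first two quantities equal $e^{\eta^2}-1$ and $e^{\eta^2}-1-\eta^2$. The third bound follows from $\mathbb Ex^4=3$, because $Z<\frac12$ forces $|\eta x|>\frac12$.

*Step 1: approximate symmetry.* Let $\omega$ and $\omega'$ be the densities of $(Y,Y')$ and $(Y',Y)$ with respect to a common measure. By symmetry,

$$p=\frac12\int(\omega-\omega')\log\frac{\omega}{\omega'}\ge\int\frac{(\omega-\omega')^2}{\omega+\omega'} .$$

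If $F$ is bounded and antisymmetric, then $\mathbb EF(Y,Y')=\frac12\int F\,(\omega-\omega')$. The Cauchy–Schwarz inequality gives $|\mathbb EF|\le(p/2)^{1/2}(\mathbb EF^2)^{1/2}$.

For $\|\chi\|_\infty\le a$ and bounded $v$, write

$$D(\chi,v)=\mathbb E\big[(\chi(Y)+\chi(Y'))\nabla v\big]-2\pi(\chi\,\mathcal Gv)+2\,\mathbb E\big[\chi(Y)(Z-1)\nabla v\big].$$

The first integrand is antisymmetric. Using $p\le\eta^2$, Eq. (12) and $3\sqrt2<5$, we obtain

$$|D(\chi,v)|\le2a\|\mathcal Gv\|_1+5a|\eta|\sqrt{D(v)} .\tag{13}$$

*Step 2: the increment of $\Lambda$.* Let $\|v\|_\infty\le1$. Both functions $\chi\pm sv$ are admissible for $\Lambda(2s)$, so

$$\Lambda(2s)\ge2\ell(\chi)-D(\chi)+2s\,|\ell(v)-D(\chi,v)|-s^2D(v).$$

Use Eq. (13), and let $\chi$ run through a maximising sequence for $\Lambda(a)$. By Eq. (8),

$$|\ell(v)|\le\frac{\gamma^2}{2sB}+\frac s2D(v)+2a\|\mathcal Gv\|_1+5a|\eta|\sqrt{D(v)} .$$

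Stationarity gives $\mathbb E\nabla v=0$, and hence

$$\pi(\mathcal Gv)=\eta\,\ell(v)+\mathbb E[(Z-1-\eta x)\nabla v].$$

The last term has modulus at most $\eta^2\sqrt{D(v)}\le a\eta^2\sqrt{D(v)}$. For $1\le n\le B/\eta^2$ it follows that

$$\begin{aligned}n|\pi(\mathcal Gv)|&\le\frac\gamma2+\frac\gamma2\,nD(v)+2\gamma\,n\|\mathcal Gv\|_1+6\gamma\sqrt{nD(v)}\\&\le\gamma\big(4+4nD(v)+2n\|\mathcal Gv\|_1\big).\end{aligned}\tag{14}$$

*Step 3: an energy bound.* Let $0\le f\le1$ and put $u=n^{-1}\sum_{k=0}^{n-1}Q_\eta^kf$. Then $0\le u\le1$, and $n\,\mathcal Gu=Q_\eta^nf-f$ has modulus at most one. Also

$$\mathcal G(u^2)=\Gamma+2u\,\mathcal Gu,\qquad\Gamma(y)=\mathbb E[Z(\nabla u)^2\mid Y=y]\ge0 .$$

With $J=n\,\pi(\Gamma)$, this gives

$$n\,\pi(\mathcal G(u^2))\ge J-2,\qquad n\|\mathcal G(u^2)\|_1\le J+2 .$$

Splitting according to whether $Z\ge\frac12$, and using $48n\eta^4\le48\gamma^2\le1$, we find

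$$nD(u)\le2J+n\Pr(Z<\tfrac12)\le2J+1 .$$

Finally, $D(u^2)\le4D(u)$. Eq. (14) with $v=u^2$ now gives $J-2\le\gamma(24+34J)$. Since $\gamma\le1/100$, we conclude that $J\le4$ and $nD(u)\le9$.

*Step 4: the response.* Eq. (14) with $v=u$ gives

$$|\pi Q_\eta^nf-\pi f|=n|\pi(\mathcal Gu)|\le\gamma(4+36+2)=42\gamma .\qquad∎$$

**Proof of Lemma 4.** Put $R_0=\min(R,\mathcal P^{-1/2})$. We may assume $R_0\ge1$. Sample the system with time step $\Delta=\gamma^2/B$, taking

$$(Y,x,Y')=(Y_0,\ X_\Delta/\sqrt\Delta,\ Y_\Delta)\quad\text{under }\mathbb P_\pi .$$

This defines a single function $\Lambda$. A signal $h$ corresponds to $\eta=h\sqrt\Delta$, and data processing gives $p\le\mathcal P\Delta$. Thus for $1/R_0\le h\le1$ we have $p\le\eta^2$ and $\eta\le\gamma/\sqrt B$. We claim that for every such $h$,

$$\Lambda(2\sqrt B/h)-\Lambda(1/h)>\gamma^2/B .\tag{15}$$

Otherwise Lemma 3 applies to both $\eta$ and $-\eta$. Write any $t\le B/h^2$ as $t'+n\Delta$ with $0\le t'<\Delta$. By Eq. (2), the law of $Y_{t'}$ under $\mathbb P_\pi^{\pm h}$ is within $\gamma$ of $\pi$. Hence the law of $Y_t$ is within $43\gamma$ of $\pi$. The probabilities of $A(Y_t)=1$ under $h$ and $-h$ then differ by at most $86\gamma<1-2\epsilon$ for all $t\le B/h^2$. This contradicts Eq. (3).

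Now sum Eq. (15) over $h=(2\sqrt B)^{-j}$ for the integers $0\le j\le\log R_0/\log(2\sqrt B)$. The sum telescopes and is at most one. Therefore $\log R_0/\log(2\sqrt B)\le B/\gamma^2$. ∎

**Proof of Lemma 5.** *Detailed balance.* At $h=0$ the angles have generator

$$\frac12V^2+\sum_{g,i}\Big(\frac{\kappa_g^2}2\partial^2_{\theta_{g,i}}+\lambda_g\partial^2_{\varphi_{g,i}}\Big),\qquad V=\sum_{g,i}\kappa_g\sin\varphi_{g,i}\,\partial_{\theta_{g,i}} .$$

The vector field $V$ is divergence-free, so this smooth elliptic operator is symmetric for the uniform measure on the torus. The $u_g$ are then reflected Brownian motions, independent of one another and of the angles. Hence the system is reversible for the uniform distribution.

*Constants.* For uniform angles the $q_{g,i}$ are independent, and $\mathbb E|q_{g,i}|^{-3/4}<\infty$. Markov's inequality in each of the four coordinates gives an absolute constant $C_1\ge1$ such that

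$$\Pr(|q_g|<r)\le C_1r^3\quad(r>0),\qquad\mathbb E|q_g|^{-2}\le C_1 .\tag{16}$$

Take $c_0=\epsilon/(40\cdot3^8C_1M^2)$. Below, $o(1)$ refers to $b\to\infty$ with $\epsilon$ fixed. It is uniform in $h$, in the initial state and in $T\ge1/(wh^2)$. In every state,

$$|r_g|^2\le M^2w/\delta^2=O(b^{-1/5}).\tag{17}$$

Call module $g$ *fast* if $\lambda_g\ge b^{5/4}h^2$, and *matched* if $b^{-1/4}h^2\le\lambda_g<b^{5/4}h^2$. At most six modules are matched.

*Step 1: fast modules are rarely open and request little.* A wrapped Gaussian of variance at least one has density at most $1+2\sum_{j\ge1}e^{-j^2/2}<3$ relative to the uniform distribution.

Put $\tau_g=\kappa_g^{-2}$, and first run the system without a signal from any state. At time $\tau_g$, the four angles $\varphi_{g,i}$ are independent wrapped Gaussians of variance $2/w$. Given their paths and $W^0$, the four angles $\theta_{g,i}$ are independent wrapped Gaussians of variance one. The joint density of the eight angles is therefore at most $3^8$.

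Let $\psi$ be a function of these angles with values in $[0,1]$ and uniform mean $\bar\psi$. Applying the Markov property at time $t-\tau_g$, and then Eq. (2), gives

$$\langle\psi\rangle\le3^8\bar\psi+|h|\sqrt{\tau_g}+\tau_g/T .\tag{18}$$

For a fast module, $h^2\tau_g\le b^{-1/4}/c_0$ and $\tau_g/T\le b^{-5/4}$. The $\tau_g$ form a geometric sequence, so the last two terms of Eq. (18) sum to $o(1)$ over the fast modules.

Apply Eq. (18) to $\mathbf 1\{|q_g|<\delta\}$, and to $|r_g|^2$, which is at most one for large $b$ by Eq. (17). Using Eq. (16), we obtain

$$\sum_{g\text{ fast}}\langle g\text{ is open}\rangle\le3^8C_1b\,\delta^3+o(1)=o(1),\tag{19}$$

$$\sum_{g\text{ fast}}\langle|r_g|^2\rangle\le3^8C_1M^2wb+o(1)=\frac\epsilon{40}+o(1).\tag{20}$$

*Step 2: matched modules report the right sign.* Let $g$ be matched and $h>0$. Apply Itô's formula to $\frac12(1-u_g)^2$, which lies in $[0,2]$. Reflection cannot increase this function, so

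$$\frac{\nu_gh}2\big\langle(1-u_g)\mathbf 1\{g^*=g\}\big\rangle\le\frac{\nu_g^2}2+\frac2T .$$

Since $b^{-7/8}\le\nu_g/h\le b^{-1/8}$ and $h^2T\ge b$, it follows that

$$\langle g^*=g,\ u_g\le0\rangle\le\frac{\nu_g}h+\frac4{\nu_ghT}\le5b^{-1/8}.\tag{21}$$

For $h<0$, use $\frac12(1+u_g)^2$ in the same way.

*Step 3: one matched module is usually open.* Suppose $b^{-b/8}\le|h|\le1$, so that $h^2\ge\lambda_b$. Let $g$ be the first index with $\lambda_g\le h^2$. Then $\lambda_g\le h^2\le b^{1/4}\lambda_g$, and every module $j\le g$ is fast or matched. By Eqs. (17) and (20), $\langle S_g\rangle\le\epsilon/40+o(1)$. Hence

$$\langle S_g>\tfrac14\rangle\le\epsilon/10+o(1).\tag{22}$$

Drop the index $g$, and consider the perturbed test function (cf. Kushner, 1984)

$$F=\sum_{i=1}^4\Big(\sin\theta_i+\frac{\kappa h}{2\lambda}\sin\varphi_i\cos\theta_i\Big).$$

For large $b$ we have $\kappa|h|/\lambda\le(wb^{1/4})^{1/2}\le1$, so $|F|\le6$. In Itô's formula the terms $\pm\frac12\kappa h\sin\varphi_i\cos\theta_i$ cancel. The remaining drift of the $i$th summand is

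$$\sqrt{\frac w2}\,h^2\alpha_iq_i-\frac{wh^2}4\sin^2\varphi_i\sin\theta_i-\frac{\kappa^2(1+\sin^2\varphi_i)}2\Big(\sin\theta_i+\frac{\kappa h}{2\lambda}\sin\varphi_i\cos\theta_i\Big).$$

Since $\kappa^2\le wh^2$, the last two terms together have modulus at most $2wh^2$. By Eq. (9), $\alpha\cdot q$ is always nonnegative, and it equals $M\sqrt w$ on the event $E=\{|q|\ge\delta,\ S\le\frac14\}$. The drift of $F$ is thus at least

$$wh^2\Big(\frac M{\sqrt2}\mathbf 1_E-8\Big).$$

The function $F$ can change by at most $12$, and $wh^2T\ge1$. Therefore $\langle E\rangle\le20\sqrt2/M\le\epsilon/10$. Together with Eq. (22), this gives

$$\langle g\text{ is not open}\rangle\le\epsilon/5+o(1),\tag{23}$$

which proves (b).

*Step 4: proof of (a).* If $|h|<b^{-b/8}$, every module is fast or matched. Eqs. (19) and (21) then bound the average in (a) by $o(1)$. If $|h|\ge b^{-b/8}$, then $g^*$ is fast or matched whenever the module of Step 3 is open. Eqs. (19), (21) and (23) then bound the average by $\epsilon/5+o(1)$. ∎

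**Proof of Theorem 1.** All constants depend only on $\epsilon$.

*Lower bound.* Lemma 1 and $B\ge1$ give $B\ge c\log\log R$. It remains to show $B\ge c\log R_*/\log\log R_*$. This is immediate if $R_*=16$ or $B\ge\log R_*$. Otherwise $R_*=\min(R,\mathcal P^{-1/2})$ and $\log(2\sqrt B)\le2\log\log R_*$, so Lemma 4 gives

$$B\ge\frac{\gamma^2\log R_*}{2\log\log R_*}.$$

*Upper bound.* Let $b\ge b_0$ be the least integer for which $h_*:=b^{-b/8}\le1/R_*$. Then $b\le C\log R_*/\log\log R_*$.

If $R\le\mathcal P^{-1/2}$, then $R_*=R$. Use the system (10) alone, with decision $+1$ when no module is open. By Lemma 5 it has zero dissipation and overhead $1/w=b/c_0$.

Otherwise $h_*^2\le\mathcal P$. Add the bank (6), driven by separate Brownian motions, and follow its decision when no module is open. The combined system has the form (5), with $|\alpha|^2\le\frac34+\frac14=1$. Its two parts are independent, so by Lemmas 2 and 5 its dissipation is at most $h_*^2\le\mathcal P$.

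For $h_*\le|h|\le1$, the error is at most $\epsilon$ by Lemma 5(a) and (b). For $1/R\le|h|<h_*$, it is at most $\epsilon$ by Lemma 5(a) and Lemma 2. The overhead is

$$\max\{b/c_0,\ 2^{15}N/\epsilon\}\le C\left(\log\log R+\frac{\log R_*}{\log\log R_*}\right).\qquad∎$$
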